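\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cC}{{\cal C}}

\begin{document}

\title{Mutual Information Estimates from Coincidences,\\ with Optimal Black-Box Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the mutual information $I$ of a model which can be simulated and
whose likelihood can be evaluated, while its output density is unknown. We
define random ``coincidences'' between inputs such that $I$ is exactly the mean
of $-\ln p$, where $p$ is the coincidence probability. Entropy estimators made
for discrete boxes then apply on arbitrary spaces, without binning. For every
model with $I<\infty$ we obtain an estimator with zero bias and random running
time. A variant with at most $N\geq 8$ likelihood evaluations and no free
parameters has root mean square error at most
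$66\,\E\ln(1+\sqrt{e^{\iota}/N})$, where $\iota$ is the information density.
Among procedures which use the model as a black box, this is minimax optimal up
to a universal factor, under any integrable bound on the tail of $\iota$ beyond
2 nats. In this worst-case sense, the rate $N^{-1/2}$ is attainable if and only
if the tail bound keeps the R\'enyi information of order $3/2$ bounded. Schemes
with preassigned inner sample sizes need at least order 2.
\end{abstract}

\maketitle

The entropy of a discrete distribution can be estimated by counting how often
sample points fall into the same box \cite{ma}. Taking logarithms of the counts
creates a bias, but this bias is well understood. Grassberger \cite{grass} found
estimators whose bias is an explicit exponential integral, so that it has a fixed
sign and is exponentially small in well filled boxes. The optimal rates for large
alphabets are known \cite{valiant,wu,jiao}, and the bias vanishes altogether if
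one may wait for a coincidence \cite{degroot,montgomery,ibs}. None of this applies
directly to the mutual information between continuous variables, where two points
never coincide. Even if the likelihood is known, as in Bayesian experimental design
or for a noisy channel, one usually estimates the output density by an inner
Monte Carlo average and takes its logarithm \cite{ryan,rainforth,poole,goldfeld}.
This is the analogue of the naive entropy estimator, and its standard nested form
needs of order $\epsilon^{-3}$ likelihood evaluations for an error $\epsilon$.
The closest earlier work is that of Goda, Hironaka and Iwamoto \cite{goda}. Their
multilevel scheme needs only $O(\epsilon^{-2})$ evaluations, provided that the
likelihood ratio has a moment of order greater than two and its logarithm has
sufficiently many moments. Under such conditions the remaining bias can be removed
by random truncation \cite{mcleish,rhee}. But they fail already for an
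exponentially distributed input with Gaussian noise.

In this letter we show that boxes are not needed. Whenever likelihood ratios can
be computed, there is a notion of coincidence which turns mutual information
exactly into a counting problem. We use it first to carry the bias formula of
\cite{grass} over to all such models, and then to remove the bias without any
moment condition beyond $I<\infty$. Finally we determine, up to a universal factor,
the smallest worst-case error that a black-box procedure can reach with $N$
evaluations, given an integrable bound on the upper tail of the information density.
The results are Eqs.~(\ref{identity}), (\ref{order}) and (\ref{main}).

Let the input $X$ have distribution $Q$ on any measurable space. Given $X=x$, let
the output $Y$ have a jointly measurable density $w(x,y)$ with respect to a fixed
$\sigma$-finite measure. We call $(Q,w)$ a model. The density of $Y$ is
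$Z(y)=\int w(x,y)\,Q(dx)$. The information density and the mutual information are,
in natural units,
\begin{equation}
   \iota=\ln\frac{w(X,Y)}{Z(Y)},\qquad I=\E[\iota].
\end{equation}
The negative part of $\iota$ is integrable, since $\E[e^{-\iota}]\leq1$. We assume
throughout that $I<\infty$. For $q>1$ we put
\begin{equation}
   M_q=\left(\E[e^{(q-1)\iota}]\right)^{1/(q-1)}\in[1,\infty]
\end{equation}
and call $\ln M_q$ the R\'enyi information of order $q$. The discrete entropy
problem is the case $Y=X$, $w(x,y)=\delta_{xy}$, with box weights $p_i$. Then
$I=-\sum_ip_i\ln p_i$, $M_2$ is the number of boxes with $p_i>0$, and
$M_{3/2}=(\sum_i\sqrt{p_i})^2$.

Draw a pair $(X_0,Y)$ from the model, and let $\iota$ refer to this pair. Draw also
inputs $X_1,X_2,\ldots$ from $Q$ and numbers $V,U_1,U_2,\ldots$ uniformly from
$(0,1)$, all independently. We say that $X_j$ {\it coincides} with $X_0$ if
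\begin{equation}
   w(X_j,Y)>U_j\,V\,w(X_0,Y).                         \label{rule}
\end{equation}
It is essential that the same $V$ is used for all $j$. Given $(X_0,Y,V)$, the
coincidences are independent events with a common probability, which we call $p$.
Only ratios of $w$ enter, so $w$ need be known only up to a factor depending on
$y$. For boxes, Eq.~(\ref{rule}) says that $X_j=X_0$, and $p$ is the weight of
the box containing $X_0$.

To analyze $p$ we fix $Y=y$ with $0<Z(y)<\infty$, and write $r(x)=w(x,y)/Z(y)$.
Then $X_0$ has the distribution $P(dx)=r(x)Q(dx)$. With $\sigma=1/(Vr(X_0))$,
Eq.~(\ref{rule}) reads $U_j<\sigma r(X_j)$. Therefore
\begin{equation}
   p=a(\sigma),\qquad a(s)=\int\min(1,sr)\,dQ.
\end{equation}
For $s>0$ the function $a$ is positive, continuous and non-decreasing, and
$a(0+)=0$. The same function also gives the distribution of $\sigma$:
\begin{align}
   F(s)\equiv\Prob(\sigma>s)&=\int\min\Big(1,\frac1{sr}\Big)\,dP \nonumber\\
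       &=\int\min\Big(r,\frac1s\Big)\,dQ=\frac{a(s)}{s}.   \label{bennett}
\end{align}
As a relation between two mean acceptance probabilities at fixed $s$, this is
Bennett's identity \cite{bennett}. We use it instead at the random point
$s=\sigma$ \cite{foot1}. Since $F$ is continuous, $V'=F(\sigma)$ is uniform on
$(0,1)$. Equation (\ref{bennett}) gives $p=\sigma V'$, that is,
\begin{equation}
   -\ln p=\iota+\ln V-\ln V'.                           \label{exact}
\end{equation}
The last two terms cancel on average.

Moreover, $-\ln p$ fluctuates no more than $\iota$ does. Fix a real $t$, and let
$B$ be the event $-\ln p>t$. We write $\E[f;B]$ for the mean of $f$ times the
indicator of $B$, and $u_+=\max(u,0)$. By the properties of $a$, we have
$B=\{\sigma<s^*\}$ for some $s^*\in(0,\infty]$. Suppose that $s^*$ is finite, and
put $u=\ln F(s^*)$. Then $\ln V'\geq u$ on $B$ and $\ln V'\leq u$ outside $B$.
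Since $V$ and $V'$ have the same distribution,
\begin{align}
   \E[\ln V-u;B]&\leq\E[(\ln V-u)_+] \nonumber\\
      &=\E[(\ln V'-u)_+]=\E[\ln V'-u;B].
\end{align}
Hence $\E[\ln V-\ln V';B]\leq0$, and this is also true if $s^*=\infty$. By
Eq.~(\ref{exact}),
\begin{equation}
   \E[(-\ln p-t)_+]\leq\E[\iota-t;B]\leq\E[(\iota-t)_+].
\end{equation}
Every non-negative, non-decreasing convex function on the real line is a constant
plus a positive mixture of the functions $(\,\cdot-t)_+$. Averaging over $y$, we
have proved the first result.

{\it For every model with $I<\infty$, the coincidence probability satisfies
\begin{equation}
   I=\E[-\ln p],                                        \label{identity}
\end{equation}
and for every non-negative, non-decreasing convex $g$,}
\begin{equation}
   \E[g(-\ln p)]\leq\E[g(\iota)].                       \label{order}
\end{equation}

As a check, let $r$ be exponentially distributed under $Q$. Then
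$\int r\ln r\,dQ=1-\gamma$, with Euler's constant $\gamma$. Also $u=1/\sigma$ is
exponential and $p=(1-e^{-u})/u$, which gives $\E[-\ln p]=1-\gamma$ as well.

By Eq.~(\ref{identity}), any method for estimating the logarithm of a box weight
from counts is also a method for estimating mutual information. By
Eq.~(\ref{order}), its error bounds carry over with the same constants whenever
they are increasing and convex in $-\ln p$. Take the numbers of Ref.~\cite{grass},
\begin{equation}
   G_n=\psi(n)+(-1)^n\int_0^1\frac{x^{n-1}}{1+x}\,dx,
\end{equation}
where $\psi$ is the digamma function. It is proved there that a Poisson variable
$n$ with mean $z$ satisfies $\E[nG_n]=z\ln z+zE_1(2z)$, where
$E_1(z)=\int_z^\infty e^{-u}du/u$. Equivalently, $\E[G_{n+1}]=\ln z+E_1(2z)$.
Compare $X_0$ with a Poisson number of inputs with mean $N$, let $n$ be the number
of coincidences, and put $\hat I_G=\ln N-G_{n+1}$. The function
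$u\mapsto E_1(2Ne^{-u})$ has the positive increasing derivative $\exp(-2Ne^{-u})$.
Thus
\begin{align}
   0<I-\E[\hat I_G]&=\E[E_1(2Np)] \nonumber\\
      &\leq\E[E_1(2Ne^{-\iota})]\leq0.141\,\frac{M_2}{N},   \label{biasG}
\end{align}
where we used $\max_z zE_1(2z)<0.141$ \cite{grass}. The bound of \cite{grass}
therefore holds for all models, with $M_2$ in place of the number of boxes. If
$\iota$ is bounded above, the bias is exponentially small in $N$.

To remove the bias, let $\tau$ be the index of the first coincidence. It is finite
almost surely, and $\Prob(\tau>k\,|\,p)=(1-p)^k$. With $h_k=1+1/2+\ldots+1/k$ and
$h_0=0$, we have the known formulas of inverse sampling
\cite{degroot,montgomery,ibs},
\begin{align}
   \E[h_{\tau-1}|\,p]&=\sum_{k\geq1}\frac{(1-p)^k}{k}=-\ln p,  \label{wait}\\
   \E[h^2_{\tau-1}|\,p]&=\sum_{k\geq1}(1-p)^k
       \Big(\frac{2h_{k-1}}{k}+\frac1{k^2}\Big) \nonumber\\
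       &<\ln^2p+\frac{\pi^2}{6}.                          \label{waitvar}
\end{align}
Hence {\it $h_{\tau-1}$ is a non-negative and exactly unbiased estimator of $I$, for
every model with $I<\infty$}. Its mean number of comparisons is $\E[1/p]\leq M_2$.

The same data give the normalization. For fixed $y$, put
$\hat L=\ln(Vw(X_0,y))+1-h_{\tau-1}$. By Eq.~(\ref{exact}),
\begin{equation}
   \hat L-\ln Z(y)=(1+\ln V')-(h_{\tau-1}+\ln p).
\end{equation}
The first bracket has mean 0 and variance 1. The second has mean 0 given
$(X_0,V)$, so that the two are uncorrelated. Therefore
\begin{equation}
   \E[\hat L]=\ln Z(y),\qquad {\rm Var}[\hat L]<1+\frac{\pi^2}{6},  \label{free}
\end{equation}
however broad the distribution of the weights may be. A single posterior sample is
used in \cite{grosse} to bound $\ln Z$ stochastically, whereas here it gives an
unbiased estimate. Under the Crooks relation \cite{crooks}, Eq.~(\ref{free}) applies
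to a free energy difference, with one reverse and $\tau$ forward realizations of a
process.

The weak point of Eq.~(\ref{wait}) is its cost, since $M_2$ is often infinite. We
therefore break off long waits at random, as in \cite{mcleish,rhee}. Fix an integer
$K\geq2$ or $K=\infty$. Let $R$ be an independent integer with $1\leq R<K$ and
\begin{equation}
   \Prob(R\geq k)=k^{-1/2}\qquad(1\leq k<K).
\end{equation}
A {\it trial} consists in drawing $(X_0,Y,V,R)$, making $\nu=\min(\tau,R)$
comparisons, and recording the score
\begin{equation}
   S=\sum_{k=1}^{\min(\tau-1,R)}\frac1{\sqrt k}.           \label{score}
\end{equation}
It costs $c=1+\nu\leq K$ evaluations of $w$. Its mean is
\begin{equation}
   \E[S\,|\,p]=\sum_{1\leq k<K}\frac{(1-p)^k}{k}.           \label{meanS}
\end{equation}
We have $\E[\nu\,|\,\tau]=\sum_{k\leq\min(\tau,K-1)}k^{-1/2}$. Using
$\sum_{k\leq j}k^{-1/2}\leq2\sqrt j$ and $\E[\sqrt\tau\,|\,p]\leq p^{-1/2}$,
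we find
\begin{equation}
   S^2\leq4\nu,\qquad \E[\nu\,|\,p]\leq2\min(p^{-1/2},K^{1/2}).   \label{nu}
\end{equation}
For $K=\infty$, Eqs.~(\ref{identity}) and (\ref{order}) now give
\begin{equation}
   \E[S]=I,\quad \E[S^2]\leq8M_{3/2}^{1/2},\quad \E[c]\leq3M_{3/2}^{1/2}.
                                                         \label{roulette}
\end{equation}
The bias is still zero, and variance times mean cost is at most $24M_{3/2}$.

The condition $M_{3/2}<\infty$ is mild. Let $w$ be a Lebesgue density on
$\mathbb R^d$, bounded by $w_{\max}$. Then
$\E[e^{\iota/2}]\leq w_{\max}^{1/2}\int Z^{1/2}dy$. By the Cauchy--Schwarz
inequality this is finite as soon as $|Y|$ has a moment of order greater than $d$.
An exponential input with unit Gaussian noise added is of this kind. In that
example the noise, given $Y=y$, tends to a shifted Gaussian as $y\to\infty$. Hence
the integrand of $M_2=\int\E[w(X,y)\,|\,Y=y]\,dy$ tends to a positive constant, and
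$M_2=\infty$.

Next we impose a strict budget of $N\geq8$ evaluations, and allow $M_{3/2}$ to be
infinite. Put $K=\lfloor N/4\rfloor$. Make independent trials $(S_i,c_i)$ until the
total cost $C_j=c_1+\ldots+c_j$ first reaches or exceeds $3K$, say at $j=m$, and
let
\begin{equation}
   \hat I_N=\frac1m\sum_{i=1}^mS_i.                        \label{estimator}
\end{equation}
This takes fewer than $4K\leq N$ evaluations. To bound its error we introduce
\begin{equation}
   \zeta=(Kp)^{-1/2},\qquad \Lambda=\E[\ln(1+\zeta)].
\end{equation}
The terms missing from Eq.~(\ref{meanS}) add up to
\begin{align}
   \int_p^1(1-u)^{K-1}\frac{du}{u}&\leq\int_p^\infty\frac{du}{u\,(1+(K-1)u)}
                                                             \nonumber\\
      &\leq\ln(1+2\zeta^2)\leq3\ln(1+\zeta).
\end{align}
Therefore
\begin{equation}
   0\leq I-\E[S]\leq3\Lambda.                              \label{trunc}
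\end{equation}
Let $v={\rm Var}[S]$ and $\mu=\E[c]$, so that $v\leq4\E[\nu]$ and $\mu\leq2\E[\nu]$.
From Eq.~(\ref{nu}) and $\min(\zeta,1)\leq\ln(1+\zeta)/\ln2$ we get
$\E[\nu]\leq2\sqrt K\Lambda/\ln2$, and thus
\begin{equation}
   \frac{v\mu}{K}\leq\frac{32\Lambda^2}{\ln^22}.           \label{vmu}
\end{equation}

The statistical error needs some care, because $m$ is correlated with the scores.
Put $d_i=S_i-\E[S]$ and $D_j=d_1+\ldots+d_j$. The event $m=i$ depends only on the
first $i$ trials, so $\E[D_i^2;m=i]\leq\E[D_j^2;m=i]$ for $i\leq j$. Summing over
$i$ gives
\begin{equation}
   \E[D_m^2;m\leq j]\leq\E[D_j^2;C_j\geq3K]\leq jv.          \label{stop}
\end{equation}
For small $j$ this can be improved. Assume that $A=K/(j\mu)\geq1$, and let
$f_i=A^{c_i/K}\in[1,A]$. By convexity $f_i-1\leq Ac_i/K$, whence
$\E[f_i]\leq1+1/j$. Furthermore $\E[d_i^2f_i]\leq Av$, and
\begin{equation}
   (\E[d_if_i])^2=(\E[d_i(f_i-1)])^2\leq v\,\E[(f_i-1)^2]\leq\frac{Av}{j}.
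\end{equation}
The indicator of $C_j\geq3K$ is at most $A^{-3}f_1\cdots f_j$. Expanding $D_j^2$,
and using independence and $(1+1/j)^j\leq e$, we obtain
\begin{equation}
   \E[D_j^2;C_j\geq3K]\leq\frac{e}{A^3}\Big(jAv+j^2\frac{Av}{j}\Big)
      =\frac{2e\,jv}{A^2}.
\end{equation}
Let $\beta=\sqrt{2e}\,\mu/K$. Together with Eq.~(\ref{stop}) this shows that
$\E[D_m^2;m\leq t]\leq tv\min(1,\beta^2t^2)$ for all positive integers $t$. By
monotonicity the same holds for all real $t>0$. Since
$m^{-2}=\int_m^\infty2t^{-3}dt$,
\begin{equation}
   \E\Big[\frac{D_m^2}{m^2}\Big]\leq2v\int_0^\infty\min(t^{-2},\beta^2)\,dt
      =4\beta v\leq(25\Lambda)^2,
\end{equation}
where the last step is Eq.~(\ref{vmu}). With Eq.~(\ref{trunc}), the root mean
square (rms) error of $\hat I_N$ is at most $28\Lambda$.

For a real random variable $\xi$ define
\begin{equation}
   \cE_N(\xi)=\E\left[\ln\Big(1+\sqrt{e^{\xi}/N}\Big)\right].
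\end{equation}
The function under the expectation is positive, increasing and convex in $\xi$.
Equation (\ref{order}) thus gives $\Lambda\leq\cE_K(\iota)$. By concavity of the
logarithm, $\cE_K\leq\sqrt{N/K}\,\cE_N$, and $N/K\leq11/2$. We conclude that
{\it for every model with $I<\infty$ and every $N\geq8$,}
\begin{equation}
   \left(\E[(\hat I_N-I)^2]\right)^{1/2}\leq66\,\cE_N(\iota).    \label{upper}
\end{equation}

We now show that no black-box method does essentially better. Let $\xi\geq2$ be
any random variable with finite mean. Let $\cC(\xi)$ be the class of all models
with
\begin{equation}
   \Prob(\iota>t)\leq\Prob(\xi>t)\quad\mbox{for all }t.
\end{equation}
The condition $\xi\geq2$ means that nothing is prescribed below 2 nats
\cite{foot2}. A {\it procedure} is told the input and output spaces and $Q$. It may
be randomized, and tailored to $\xi$ and $N$. It learns about $w$ only through calls
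of two kinds. A simulation at any chosen $x$ returns an output drawn from
$w(x,\cdot)$. An evaluation at any chosen $(x,y)$ returns the normalized value
$w(x,y)$. Each call may depend on all earlier answers, and at most $N$ calls of each
kind are allowed. We denote by $\epsilon_N(\xi)$ the infimum, over all procedures,
of the supremum of the rms error over $\cC(\xi)$.

We use the two-point method \cite{tsybakov}, applied to two families of randomly
labelled models. Let $T\geq2$ take finitely many values $t$, with probabilities
$\pi_t>0$, and let it be stochastically no larger than $\xi$. Choose numbers
$\theta_t\in[0,1/4]$ and put
\begin{equation}
   p_t=e^{-t},\qquad p'_t=(e^{-t/2}+\theta_t)^2<\tfrac12.
\end{equation}
We describe the first family. The second is obtained by replacing $p_t$ with $p'_t$.

Let $n$ be a large integer and $b_t=\lfloor n/p_t\rfloor$. The outputs are pairs
$(t,l)$ with $1\leq l\leq n^2$. For each $t$ independently, choose a set $B_t$ of
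$b_t$ labels $l$ uniformly at random. The input is uniform on a finite set
${\cal X}$. Its size is a multiple of $\prod_t\binom{b_t}{n}$ and of the
corresponding number for the second family, so that ${\cal X}$ is the same in both.
To each $x$ we assign a tuple $(A_t(x))_t$ of $n$-element subsets
$A_t(x)\subset B_t$. The assignment is chosen uniformly among those which use every
such tuple equally often. Finally,
\begin{equation}
   w(x,(t,l))=\begin{cases}\pi_t/n,& l\in A_t(x),\\ 0,&\mbox{otherwise.}\end{cases}
\end{equation}
Whatever the random choices were, $Z(t,l)=\pi_t/b_t$ for $l\in B_t$. Thus $\iota$ is
distributed as $\ln(b_T/n)\leq T$. All models of both families belong to $\cC(\xi)$,
and $I$ is constant within each family. As $n\to\infty$, the difference between its
two values tends to
\begin{equation}
   \Delta=\E[\ln(p'_T/p_T)]=2\,\E[\ln(1+\theta_Te^{T/2})].   \label{Delta}
\end{equation}

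Fix $N$ and the random numbers of the procedure. All bounds below are uniform in
the latter and can be averaged over them. We claim that the record of calls and
answers is within $o(1)$ in total variation, as $n\to\infty$, of the record of the
following ideal experiment. A simulation returns a fresh copy of $T$ and an
independent uniform label. An evaluation at an output which no simulation has
returned gives 0. An evaluation at a returned output $(t,l)$ gives $\pi_t/n$ if $x$
is the input which produced it. For any other $x$ it gives $\pi_t/n$ with
probability $p_t$ and 0 otherwise, independently for different pairs. Repeated
evaluations repeat their answers.

To prove the claim, call a record good if no simulation returns an output which has
occurred in an earlier call. We stop the ideal experiment if its record ceases to be
good, which has probability at most $2N^2/n^2$. In the real experiment at most $2N$
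inputs are used. Given the $B_t$, their tuples are drawn without replacement from
an urn of $|{\cal X}|$ balls. At a cost $4N^2/|{\cal X}|=o(1)$ we may therefore take
all the $A_t(x)$ to be independent uniform $n$-subsets of the $B_t$.

Now take a complete good record of the ideal experiment, with returned outputs
$(t_i,l_i)$. Its ideal probability is $\rho\prod_i(\pi_{t_i}/n^2)$, where $\rho$ is
the product of the factors $p_t$ or $1-p_t$ belonging to its random evaluations. In
the real experiment this record occurs if three things happen. First, the sets $B_t$
contain the returned labels and none of the other labels mentioned in the record.
This has probability $(1+o(1))\prod_i(b_{t_i}/n^2)$. Second, each $l_i$ lies in the
subset belonging to the input which produced it, and all other tested memberships
are as recorded. Given the first event, this has probability
$(1+o(1))\rho\prod_i(n/b_{t_i})$. Both statements follow from the hypergeometric
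formula, uniformly in the record, since at most $2N$ memberships are involved.
Third, the simulations select the recorded outputs, which then has probability
$\prod_i(\pi_{t_i}/n)$. The product of the three factors is $1+o(1)$ times the ideal
probability. Since good records have ideal probability $1-o(1)$, the claim follows.

The ideal experiments of the two families differ only in their random evaluations.
One such evaluation, at an output $(t,l)$, has relative entropy at most
\begin{equation}
   \frac{(p'_t-p_t)^2}{p'_t(1-p'_t)}\leq
   \frac{2\theta_t^2\big(\sqrt{p_t}+\sqrt{p'_t}\big)^2}{p'_t}\leq8\theta_t^2.
                                                              \label{KL}
\end{equation}
Assume that
\begin{equation}
   \max_t\theta_t^2\leq\frac1{16N}.                           \label{adaptive}
\end{equation}
By the chain rule, the relative entropy between the two ideal records is then at
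most $1/2$. By Pinsker's inequality, so is their total variation distance. Any
estimate has squared distances from the two values of $I$ which add up to at least
$\Delta^2/2-o(1)$. We integrate this against the common part of the two real
distributions of the record, whose mass is at least $1/2-o(1)$. The two mean square
errors then add up to at least $\Delta^2/4-o(1)$. Letting $n\to\infty$, we obtain
\begin{equation}
   \epsilon_N(\xi)\geq\Delta/\sqrt8.                          \label{twopoint}
\end{equation}

Choose $\theta_t=1/(4\sqrt N)$ and $T=\min(\lfloor\xi\rfloor,J)$, and let the integer
$J$ tend to infinity. We have $\lfloor\xi\rfloor\geq\xi-1$, and
$\ln(1+\lambda u)\geq\lambda\ln(1+u)$ for $u\geq0$ and $0\leq\lambda\leq1$. The limit
of Eq.~(\ref{Delta}) is therefore at least $\cE_N(\xi)/(2\sqrt e)$. Note that
$\sqrt{32e}<10$. On the other hand, $\hat I_N$ is a procedure in the above sense,
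and $\cE_N(\iota)\leq\cE_N(\xi)$ throughout $\cC(\xi)$. We have arrived at the main
theorem.

{\it For every random variable $\xi\geq2$ with finite mean and every $N\geq8$,
\begin{equation}
   \frac1{10}\,\cE_N(\xi)\;\leq\;\epsilon_N(\xi)\;\leq\;66\,\cE_N(\xi).  \label{main}
\end{equation}
The upper bound is achieved for all $\xi$ by the single estimator
(\ref{estimator}).}

As $N$ grows, $\sqrt N\cE_N(\xi)$ increases to $\E[e^{\xi/2}]$. Consequently
\begin{equation}
   \epsilon_N(\xi)=O(N^{-1/2})\iff\E[e^{\xi/2}]<\infty.         \label{iff}
\end{equation}
The same condition is necessary and sufficient for the existence of an unbiased
estimator whose variance and mean number of calls are bounded on $\cC(\xi)$
\cite{foot3}. Next, take $\xi=\ln M$ constant in the lower bound, and apply Jensen's
inequality to Eq.~(\ref{upper}). For $M\geq e^2$, the minimax error over all models
with $M_{3/2}\leq M$ is then of order $\ln(1+\sqrt{M/N})$. A small error $\epsilon$
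thus costs of order $M/\epsilon^2$ evaluations, with no logarithmic factors. When
$\xi$ is large and concentrated, Eq.~(\ref{main}) shows that little can be achieved
before $\ln N$ reaches its typical value. This agrees with the known threshold for
importance sampling \cite{chatterjee}.

The step from order 2 to order $3/2$ cannot be made by a better analysis of the
nested or multilevel schemes. Call a procedure {\it preassigned} if it fixes, before
each simulation, a quota of evaluations for the resulting output, with the quotas
adding up to at most $N$. The basic nested and multilevel estimators
\cite{ryan,rainforth,goda} are of this kind. (Adaptive and preassigned designs for
nested expectations are also compared in \cite{curvature}.) Let
$\epsilon^{\rm pre}_N(\xi)$ be the minimax error among these procedures. In the ideal
experiment, the value of $T$ for an output is independent of its quota. By
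Eq.~(\ref{KL}), the total relative entropy is then at most $8N\E[\theta_T^2]$. Hence
Eq.~(\ref{twopoint}) holds for $\epsilon_N^{\rm pre}$ under the weaker condition
$\E[\theta_T^2]\leq1/(16N)$, in place of Eq.~(\ref{adaptive}).

Take $T$ as before and $\theta_t=e^{t/2}/(4\sqrt{N\E[e^T]})$, which is at most $1/4$
for large $N$. Then $\sqrt N\Delta\to\frac12\sqrt{\E[e^T]}$. Letting $J\to\infty$
afterwards gives
\begin{equation}
   \liminf_{N\to\infty}\sqrt N\,\epsilon_N^{\rm pre}(\xi)\geq
      \frac1{10}\sqrt{\E[e^\xi]}.                              \label{pre}
\end{equation}
Preassigned procedures therefore need $\E[e^\xi]<\infty$ to reach the rate
$N^{-1/2}$.

Their loss can be a power of $N$. Let $\Prob(\xi>t)=e^{-\alpha(t-2)}$ for $t\geq2$,
with $0<\alpha<1$. Splitting the integral $\cE_N$ at $\xi=\ln N$, we get from
Eq.~(\ref{main})
\begin{equation}
   \epsilon_N(\xi)\asymp\begin{cases}
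       N^{-\alpha},&\alpha<1/2,\\
       N^{-1/2}\ln N,&\alpha=1/2,\\
       N^{-1/2},&\alpha>1/2,\end{cases}
\end{equation}
up to factors depending on $\alpha$. For preassigned procedures, put
$L=2+(\ln N)/(1+\alpha)$ and $\eta=\Prob(\xi\geq L)=N^{-\alpha/(1+\alpha)}$. Let
$T=L$ with probability $\eta$ and $T=2$ otherwise, and choose $\theta_2=0$ and
$\theta_L=1/(4\sqrt{N\eta})$. Then $\Delta=2\eta\ln(1+e/4)>\eta$, and
\begin{equation}
   \epsilon_N^{\rm pre}(\xi)\geq\tfrac13\,N^{-\alpha/(1+\alpha)}.
\end{equation}
This is worse by a power of $N$ for every $\alpha\in(0,1)$.

These results have several limitations.
\begin{itemize}
\item Likelihood ratios must be computable. Nothing is claimed for the case where
only observed pairs $(X,Y)$ are available.
\item The lower bounds count calls. In the discrete entropy problem all pairs of
points can be compared at once by sorting, and the relevant resource is the number
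of samples, for which see \cite{valiant,wu,jiao}.
\item Optimality is meant in the worst case over $\cC(\xi)$, and the constants have
not been optimized. For a particular smooth model, methods which exploit its
geometry can be much cheaper \cite{foot4}.
\item The identity (\ref{identity}) is special to the Shannon case. For $q>1$,
Eq.~(\ref{order}) and $p\leq\sigma$ give only
$M_q^{q-1}/q\leq\E[p^{1-q}]\leq M_q^{q-1}$. This fixes the R\'enyi information to
within $(\ln q)/(q-1)<1$ nat.
\end{itemize}

To conclude, the rule (\ref{rule}) makes the mutual information of any model with a
computable likelihood the mean of $-\ln p$ for a probability $p$ that can be sampled.
Thereby the bias formula of \cite{grass} holds on arbitrary spaces, and waiting for a
coincidence gives an unbiased estimate whenever $I$ is finite. Breaking off the
waits at random gives one estimator, without adjustable parameters, which is
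minimax optimal up to a universal factor among black-box procedures on every class
$\cC(\xi)$. On these classes, the number of evaluations needed for high accuracy is
governed by the R\'enyi information of order $3/2$.

\begin{thebibliography}{99}
\bibitem{ma} S.-K. Ma, J. Stat. Phys. {\bf 26}, 221 (1981).
\bibitem{grass} P. Grassberger, Entropy estimates from insufficient samplings,
   arXiv:physics/0307138 (2003).
\bibitem{valiant} G. Valiant and P. Valiant, in {\it Proc. 43rd ACM Symposium on
   Theory of Computing}, p. 685 (2011).
\bibitem{wu} Y. Wu and P. Yang, IEEE Trans. Inf. Theory {\bf 62}, 3702 (2016).
\bibitem{jiao} J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory
   {\bf 61}, 2835 (2015).
\bibitem{degroot} M.H. DeGroot, Ann. Math. Stat. {\bf 30}, 80 (1959).
\bibitem{montgomery} S. Montgomery-Smith and T. Sch\"urmann, arXiv:1410.5002 (2014).
\bibitem{ibs} B. van Opheusden, L. Acerbi, and W.J. Ma, PLoS Comput. Biol.
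   {\bf 16}, e1008483 (2020).
\bibitem{ryan} K.J. Ryan, J. Comput. Graph. Stat. {\bf 12}, 585 (2003).
\bibitem{rainforth} T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood,
   On nesting Monte Carlo estimators, arXiv:1709.06181 (2017).
\bibitem{poole} B. Poole, S. Ozair, A. van den Oord, A.A. Alemi, and G. Tucker,
   On variational bounds of mutual information, arXiv:1905.06922 (2019).
\bibitem{goldfeld} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy,
   Convergence of smoothed empirical measures with applications to entropy
   estimation, arXiv:1905.13576 (2019).
\bibitem{goda} T. Goda, T. Hironaka, and T. Iwamoto, Multilevel Monte Carlo
   estimation of expected information gains, arXiv:1811.07546 (2018), Theorem 2 and
   Remark 2.
\bibitem{mcleish} D. McLeish, Monte Carlo Methods Appl. {\bf 17}, 301 (2011).
\bibitem{rhee} C.-H. Rhee and P.W. Glynn, Oper. Res. {\bf 63}, 1026 (2015).
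\bibitem{bennett} C.H. Bennett, J. Comput. Phys. {\bf 22}, 245 (1976).
\bibitem{foot1} The variable $Vw(X_0,y)$ is the height used in slice sampling, see
   R.M. Neal, Ann. Stat. {\bf 31}, 705 (2003). An unobserved quantile whose
   distribution is known is also exploited in nested sampling, see J. Skilling,
   Bayesian Anal. {\bf 1}, 833 (2006).
\bibitem{grosse} R.B. Grosse, Z. Ghahramani, and R.P. Adams, arXiv:1511.02543 (2015).
\bibitem{crooks} G.E. Crooks, Phys. Rev. E {\bf 60}, 2721 (1999).
\bibitem{foot2} Every model lies in the class with $\xi=\max(\iota,2)$, and for this
   choice $\cE_N(\xi)\leq(1+e)\cE_N(\iota)$. Indeed,
   $\cE_N(\xi)\leq\cE_N(\iota)+e\ln(1+N^{-1/2})$, while Jensen's inequality and
   $I\geq0$ give $\cE_N(\iota)\geq\ln(1+N^{-1/2})$.
\bibitem{tsybakov} A.B. Tsybakov, {\it Introduction to Nonparametric Estimation},
   Chap. 2 (Springer, New York 2009).
\bibitem{foot3} Sufficiency is Eq.~(\ref{roulette}). Conversely, let an unbiased
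   estimator have variance at most $v$ and mean number of calls at most $\mu$ on
   $\cC(\xi)$. Average $k$ independent runs, and abort if more than
   $N=\lceil20k\mu\rceil$ calls are needed. By the inequalities of Chebyshev and
   Markov, the error is at most $\sqrt{20v/k}$ with probability at least $0.9$, in
   every model of the class. The two families leading to Eq.~(\ref{twopoint}) give
   records at total variation distance at most $1/2+o(1)$, so that
   $\Delta\leq2\sqrt{20v/k}$. Hence $\sqrt N\cE_N(\xi)$ stays bounded as
   $k\to\infty$, and $\E[e^{\xi/2}]<\infty$.
\bibitem{chatterjee} S. Chatterjee and P. Diaconis, Ann. Appl. Probab. {\bf 28},
   1099 (2018).
\bibitem{curvature} Where curvature matters in adaptive estimation of nested
   expectations, arXiv:2612.50848.
\bibitem{foot4} Such knowledge can be combined with the present method, because
   Eqs.~(\ref{identity}) and (\ref{order}) were derived for each $y$ separately. One
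   may draw $X_1,X_2,\ldots$ from an approximate posterior $Q_y$ which dominates the
   true one and has a known density with respect to $Q$, and divide $w$ by this
   density. Then $\iota$ becomes the logarithm of the ratio of true to approximate
   posterior. Its mean differs from $I$ by the ordinary expectation
   $\E[\ln(dQ_Y/dQ)(X_0)]$, provided the latter is finite.
\end{thebibliography}
\end{document}
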